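# The Price of Low-Order Co-Activation Statistics in Edge Caching of Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under Top-$K$ routing, the latency of an expert placement depends on which $K$ experts are activated together, yet placement methods often score only single experts or pairs. We bound the resulting worst-case loss in the SlimCaching model of Chen, Chen, and Huang. An *order-$t$ rule* knows the co-activation probability of every set of at most $t$ experts and has unlimited computing power. Let $\lambda$ bound the ratio between the cost of contacting a node and the cost of returning one expert output.

With one edge server, or with replication forbidden, the best latency ratio of such a rule is the value of an explicit linear program and is $\Theta(1+\min\{\lambda,K/t^2\})$. With replication, arbitrarily many servers, and unrestricted $\lambda$, it is exactly $\lceil K/t\rceil$. For finite $\lambda$ and arbitrarily many servers, it is within a factor $O(\log K)$ of $\min\{1+\lambda,K/t\}$.

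For symmetric links and negligible computing time, order $\Theta(\sqrt K)$ is necessary and sufficient on one server for any fixed ratio strictly between 1 and 2. With polynomially many servers, order $\Omega(K)$ is necessary to get below a small absolute constant $1+\gamma$. The lower bounds need no complexity assumption and use instances with negligible access latency.

**Index Terms**—Edge AI, mixture-of-experts, expert caching, lower bounds, bounded indistinguishability.

## I. Introduction

Mixture-of-Experts (MoE) language models activate $K$ experts per token in each layer. SlimCaching [1] spreads these experts over users, edge servers, and a cloud. A hidden state sent to a server is shared by all activated experts processed there, so latency depends on the joint distribution of the activated set.

This distribution is large. A layer with 256 experts and $K=8$ has about $4\times10^{14}$ possible activated sets. For $K>1$, the algorithm of [1] fills the servers one after another and scores each expert by its isolated gain on the current server. Several systems go one step further and use a matrix of pairwise co-activations [2]–[4]. The obvious way to improve these methods is to score triples, quadruples, and so on.

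This leads to our question: *If the co-activation probabilities of all sets of at most $t$ experts are known exactly, how close to the minimum latency can a placement be guaranteed to come?* The answer depends on whether experts may be replicated. Without replication, latency is a sum of one function per node, and Chebyshev approximation makes order $\sqrt K$ sufficient. With replication, each token solves a covering problem to choose its servers, and we show that this advantage can disappear.

Write $\lambda$ for the ratio of a node's contact cost to its per-expert cost. Our contributions are as follows.

- For one server, and for replica-free placement on any number of servers, we determine the optimal worst-case ratio exactly. It is $\Theta(1+\min\{\lambda,K/t^2\})$.

- For arbitrary networks with unrestricted $\lambda$, we prove that the optimal ratio is exactly $\lceil K/t\rceil$. For finite $\lambda$ we determine it within a factor $O(\log K)$. For fixed $\delta>0$ and $(1+\lambda)t\le K^{1-\delta}$, it is $\Theta(1+\lambda)$, already with polynomially many servers. In that range, order $t$ gains at most a constant factor over order one.

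- For symmetric links and negligible computing time, we show that near-optimal latency needs order $\Theta(\sqrt K)$ on one server and order $\Theta(K)$ on polynomially many servers.

Three of our four lower bounds restrict only how the user's own server is filled. They therefore cover the successive algorithm of [1] when that server comes first, even if its scores are extended to sets of $t$ experts.

Section II reviews related work, and Section III gives the model. Section IV formulates the problem, and Section V states the bounds. Section VI gives a numerical example, and Section VII concludes. Full proofs are in the appendices.

## II. Related Works

*1) Expert placement:* The guarantees of [1] concern latency reduction and assume that the whole activation distribution is available. Occult [2], GRACE-MoE [3], and the method of [4] group experts across GPUs using pairwise affinities. We study that kind of input in the latency model of [1]. Hypergraph partitioning with replication is studied in [5], and dynamic GPU allocation to experts in [6].

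*2) Optimization from marginals:* Agrawal, Ding, Saberi, and Ye [7] study optimization from first-order marginals and give a set cover instance with a large correlation gap. Their benchmark is the best decision against the worst consistent distribution. Ours is the best decision for the true distribution. Limits of moment information and of bounded independence appear in [8], [9] for other decision problems. We know of no earlier bounds for expert placement as a function of $t$.

*3) Polynomial approximation:* The closest mathematical work is the approximate inclusion–exclusion of Linial and Nisan [10]. They found the $K/t^2$ law and the $\sqrt K$ threshold for estimating the probability of a union. Lemma 1 adapts their argument, using Markov's inequality as in [11]. Theorem 1 turns that estimation bound into an exact bound for placement. Our main results are the lower bounds with replication, where their law fails.

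Those constructions use Shamir's secret sharing [12]. Bogdanov, Ishai, Viola, and Williamson [13] developed the link between approximate degree and bounded indistinguishability, and raised secrecy thresholds by re-sharing over larger alphabets. Theorem 3 uses a similar idea. Theorem 4 uses sparse linear equations in the manner of Bogdanov, Obata, and Trevisan [14]. Beyond hiding information, our constructions must show that *no* feasible placement compensates for it.

## III. System Model

### A. Expert Caching Model

We use the model of [1]. There are $N$ edge servers and a cloud that stores every expert. A placement $X=(X_1,\dots,X_N)$ is feasible if the experts in each $X_n$ fit in server $n$. User $u$ has a fixed local cache and an associated server $n_u$.

In layer $\ell$, a token of user $u$ requests a random set $S_{u,\ell}$ of experts. Its size is fixed for each model and is at most $K$. Throughout, $K\ge2$, $1\le t\le K$, and $[K]=\{1,\dots,K\}$.

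### B. Per-token Inference Latency

A requested expert that is not cached locally is processed at $n_u$ if it is stored there. Otherwise it is processed at any edge server storing it, or at the cloud if there is none.

A node $n$ that processes $j\ge1$ experts contributes latency
$$a_{un}+b_{un}j .$$
The contact cost $a_{un}\ge0$ covers forwarding and computation. The cost $b_{un}\ge0$ covers the return of one output. Both may depend on the model.

Let $c_u(S;X)$ be the least total latency over the permitted dispatches of $S$. The objective is
$$C(X)=\sum_{u,\ell}\omega_{u,\ell}\,\mathbb E\,c_u(S_{u,\ell};X),\tag{1}$$
with known weights $\omega_{u,\ell}\ge0$. The latency in [1] is (1) plus a nonnegative term that does not depend on $X$, so our upper bounds also hold for it.

For $\lambda\in(0,\infty]$, an instance is *$\lambda$-bounded* if $a_{un}\le\lambda b_{un}$ always. The value $\lambda=\infty$ imposes no restriction. Symmetric links with negligible computing time, as in [1, Prop. 6], are 1-bounded.

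### C. Test Networks

All our lower bounds use one user with an empty local cache, experts of unit size, and layers of weight one. Server 1 is the associated server. Access and computing latencies are zero, so server 1 has $(a,b)=(0,0)$. By continuity, sufficiently small positive values change the ratios arbitrarily little.

When $N>1$, the other servers are called *remote* and have $(a,b)=(\lambda,1)$. The cloud then has $(a,b)=(\lambda(1+\lambda),1+\lambda)$. For $\lambda=1$, all links are symmetric.

Suppose server 1 processes $Z$ of $K$ requested experts. Divide the rest into *parts*, with one part for each remote server used and one singleton for each expert sent to the cloud. If there are $p$ parts, then
$$c(S;X)\ge K-Z+\lambda p.\tag{2}$$

## IV. Problem Formulation and Characterization

### A. Problem Formulation

**Definition 1 (Order-$t$ Rule).** The *order-$t$ statistics* are the probabilities $\Pr[T\subseteq S_{u,\ell}]$ for all $u$, $\ell$, and $|T|\le t$. An *order-$t$ rule* receives these statistics and all instance data other than the request distributions. It returns a feasible placement, possibly at random.

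**Definition 2 (Price of Order $t$).** Let $R(K,t,\lambda)$ be the infimum of all $\rho$ for which some order-$t$ rule satisfies
$$\mathbb E\,C(X)\le\rho\min_{X'}C(X')$$
on every $\lambda$-bounded instance. Let $R_1(K,t,\lambda)$ be the same quantity for $N=1$.

Each lower bound uses a finite family of instances that differ only in their request distributions and share the same order-$t$ statistics. A rule's output has the same law on all of them. It thus suffices to show that each instance has a small optimum, while every fixed placement has large average latency over the family.

### B. Problem Characterization

Say that a function of $S$ has *degree at most $t$* if it is a linear combination of the indicators $\mathbb 1[T\subseteq S]$ with $|T|\le t$.

**Proposition 1.** The function $c_u(\cdot\,;X)$ is monotone and subadditive. Suppose that for every user, layer, and placement there is a function $g_u(\cdot\,;X)$ of degree at most $t$ with $c_u\le g_u\le\rho c_u$ on all possible requests. Then some order-$t$ rule has ratio at most $\rho$.

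*Proof.* The nodes permitted for an expert do not depend on the rest of the request. Dispatches can therefore be restricted or merged, which gives the first claim.

For the second, replace $c_u$ by $g_u$ in (1). The resulting function $G$ is determined by the statistics. If $X$ minimizes $G$ and $X^*$ minimizes $C$, then $C(X)\le G(X)\le G(X^*)\le\rho C(X^*)$. ∎

Put $f(0)=0$. For $j\ge1$, put $f(j)=\lambda+j$ if $\lambda<\infty$, and $f(j)=1$ if $\lambda=\infty$. Over real polynomials $\varphi$, define the linear program
$$r_\lambda(K,t)=\min\{\rho:\ \deg\varphi\le t,\ \varphi(0)=0,\ f(j)\le\varphi(j)\le\rho f(j)\ \ \forall j\in[K]\}.\tag{3}$$

**Lemma 1.** Let $r=r_\lambda(K,t)$.

1. There are nonnegative vectors $\mu,\nu$ on $[K]$ with $\sum_j\mu_jf(j)=1$, $\sum_j\nu_jf(j)=r$, and $\sum_j\mu_jj^d=\sum_j\nu_jj^d$ for $d=1,\dots,t$.
2. We have $r\le1+\min\{\lambda,\ \sinh^{-2}(t/\sqrt K)\}$.
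3. For every $m\in[K]$, we have $r\ge\left(1-\dfrac{2mt^2}{K-1}\right)\dfrac{mf(1)}{f(m)}$.

Consequently $r=\Theta(1+\min\{\lambda,K/t^2\})$, and $r_1(K,t)\ge2-18t/\sqrt K$.

*Proof.* See Appendix A. ∎

## V. Bounds for Order-$t$ Rules

### A. Special Case: One Server or No Replication

**Theorem 1.** For every $\lambda\in(0,\infty]$,
$$R_1(K,t,\lambda)=r_\lambda(K,t).$$
The same value is optimal over networks of any size if both the rule and the benchmark may store at most one edge copy of each expert.

*Proof.* The upper bound applies the polynomial in (3) to each node. For the lower bound, the dual vectors describe two kinds of layer, and the rule cannot tell which layer is cheap to evict. See Appendix B. ∎

For symmetric links, the ratio is therefore $2-o(1)$ when $t=o(\sqrt K)$. It is at most $1+\varepsilon$ for some $t=O(\sqrt K\log(2/\varepsilon))$.

### B. General Case: Replication

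*1) The exact price for unrestricted links:*

**Theorem 2.** For every finite $\lambda$,
$$\frac{K+\lambda\lceil K/t\rceil}{K+\lambda}\le R(K,t,\lambda)\le\min\{1+\lambda,\lceil K/t\rceil\}.$$
Moreover, $R(K,t,\infty)=\lceil K/t\rceil$.

*Proof.* The upper bound splits a request into sets of at most $t$ experts. The lower bound draws requests from a hidden coset of a Reed–Solomon code. See Appendix C. ∎

*2) Bounded contact costs:* For $\lambda\le K$, the lower bound in Theorem 2 is only of order $1+\lambda/t$. Its construction also uses more than $K^t$ servers. The next theorem addresses both weaknesses.

**Theorem 3.** Let $\lambda<\infty$ and $0<\varepsilon\le1$. Let $s\ge1$ and $k\in[K]$ be integers with
$$\binom t{s+1}\le\frac{\varepsilon^2k^s}{600K}.\tag{4}$$
Then
$$R(K,t,\lambda)\ge(1-\varepsilon)\,\frac{K+\lambda K/s}{K+\lambda k}.$$
The instances have $(K/\varepsilon)^{O(s^2)}$ servers and a number of experts exponential in a polynomial of $K/\varepsilon$. The bound holds even if the remote servers are filled with full knowledge of the distributions.

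*Proof.* In one layer, every request can be served by $k$ remote servers. In the other layers, a remote server almost never holds more than $s$ requested experts. Secret sharing along random partitions gives both kinds of layer the same statistics. See Appendices D and E. ∎

**Corollary 1.** Let $\lambda<\infty$.

1. $R(K,t,\lambda)=\Omega(\min\{1+\lambda/\log K,\ K/t\})$.
2. Fix $\delta\in(0,1)$. If $t\le K^{1-\delta}$, then $R(K,t,\lambda)=\Omega_\delta(\min\{1+\lambda,\ K^{1-\delta}/t\})$, already with $K^{O(1/\delta^2)}$ servers.
3. Fix $s\ge2$. If $t=o(K^{(s-1)/(s+1)})$, then $R(K,t,1)\ge1+1/s-o(1)$.

*Proof.* See Appendix F. ∎

For example, take $t=\lceil\sqrt K\rceil$ and $\lambda=K^{1/3}$. The price is $\Theta(1)$ without replication and $\Theta(K^{1/3})$ with it.

*3) Symmetric links:* Here the price is at most 2. The question is what order brings it close to 1.

**Theorem 4.** There are absolute constants $\gamma,\delta>0$ such that, for all sufficiently large $K$ and all $t\le\delta K$,
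$$R(K,t,1)\ge1+\gamma.$$
The instances have symmetric links and polynomially many servers and experts. The bound holds even if the remote servers are filled with full knowledge of the distributions.

*Proof.* A request encodes a sparse linear system, and it can be dispatched in full groups of six when that system is solvable. Low-order statistics cannot distinguish solvable systems from random ones. See Appendices D and G. ∎

The proof gives $\gamma=5\cdot10^{-7}$, which we have not optimized. Since order $K$ reveals the whole distribution, the required order is $\Theta(K)$ for every target ratio in $(1,1+\gamma)$.

### C. Discussion of the Bounds

**Remark 1 (Successive Algorithms).** In a test network, place a set $T$ on server 1 and leave the other servers empty. The gain depends only on the law of $|S\cap T|$, which is determined by the order-$|T|$ statistics.

The algorithm of [1] fills its first server from these gains with $|T|=1$. Theorems 1, 3, and 4 thus apply to it when server 1 is filled first. They also apply to any extension that uses gains with $|T|\le t$ on that server, however the later servers are filled. The lower bound of Theorem 2 need not apply, because later steps in [1] use gains conditioned on earlier caches.

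**Remark 2 (Latency Versus Latency Reduction).** The objective in [1] is the reduction $F(X)=C(\emptyset)-C(X)$. Its ratios can be very different from latency ratios.

In the instance of Appendix C, one can cache every expert once. As the cloud becomes slower, this placement obtains a fraction of the optimal $F$ tending to 1, while the latency lower bound is unchanged.

At the other extreme, take that instance with $t=K-1$, $\lambda=1$, and cloud costs $a=b=(K+2)/(K+1)$. Then $C(\emptyset)=K+2$ and the optimum is $K+1$. Every dispatch costs at least $K+2$ unless one server holds the whole request, which has average probability at most $1/q$. Since $q$ is arbitrarily large, no rule of order $K-1$ guarantees a positive fraction of the optimal $F$. This second example lies outside the distant-cloud regime assumed in [1].

## VI. Numerical Example

Consider Top-8 routing with pairwise statistics on one server. The table gives exact values of (3). Here $\mathbf e_j$ is the $j$th unit vector, and the dual vectors are given up to a common factor.

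| $\lambda$ | $R_1(8,2,\lambda)$ | Polynomial $\varphi(j)$ | $\mu$ | $\nu$ |
|---|---|---|---|---|
| $1$ | $21/16$ | $j(17-j)/8$ | $\mathbf e_3$ | $\frac{15}7\mathbf e_1+\frac3{28}\mathbf e_8$ |
| $\infty$ | $5/2$ | $j(9-j)/8$ | $\mathbf e_4$ | $\frac{16}7\mathbf e_1+\frac3{14}\mathbf e_8$ |

With symmetric links, pairwise statistics can thus force a latency arbitrarily close to $31.25\%$ above the optimum, and an optimal rule never loses more. For unrestricted links, replication and arbitrarily many servers raise the price from $5/2$ to $4$.

## VII. Concluding Remarks

We determined the price of order-$t$ statistics exactly for replica-free caching, and for replicated caching with unrestricted links. Replication changes the law from $1+K/t^2$ to $K/t$. On symmetric links, it changes the order needed for near-optimal latency from $\sqrt K$ to $K$.

These are worst-case statements about information. The rules behind our upper bounds are not claimed to run in polynomial time, and the lower bounds do not cover rules that keep complete token traces. We leave open the logarithmic gap for finite $\lambda$, and whether Theorem 3 holds with polynomially many experts.

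## Appendix A: Proof of Lemma 1

Program (3) is feasible, by $\varphi(x)=f(1)x$, and its value is at least 1. Its dual maximizes $\sum_j\nu_jf(j)$ over $\mu,\nu\ge0$, subject to $\sum_j\mu_jf(j)=1$ and equality of the moments of orders $1,\dots,t$. Strong duality gives part 1.

For part 2, the choice $\varphi(x)=(1+\lambda)x$ gives $r\le1+\lambda$. Next, let $\mathcal T_t$ be the Chebyshev polynomial and put
$$\tau=\mathcal T_t\!\left(\frac{K+1}{K-1}\right),\qquad \varphi_0(x)=\frac{\tau-\mathcal T_t\!\left(\frac{K+1-2x}{K-1}\right)}{\tau-1}.$$
Then $\tau=\cosh(2t\operatorname{artanh}K^{-1/2})\ge\cosh(2t/\sqrt K)$. We have $\varphi_0(0)=0$, and on $[1,K]$,
$$1\le\varphi_0\le1+\frac2{\tau-1}\le1+\sinh^{-2}(t/\sqrt K).$$
Use $\varphi_0$ if $\lambda=\infty$, and $\lambda\varphi_0(x)+x$ otherwise.

For part 3, let $\varphi$ be optimal. Put $\psi(x)=\varphi(x)/x$ and $B=\max_{[1,K]}|\psi|$, so that $B\ge\psi(1)\ge f(1)$. Since $f(j)/j$ is decreasing, $0\le\psi(j)\le rf(m)/m$ at the integers $j\in[m,K]$.

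Every point of $[1,K]$ is within distance $m$ of such an integer. Markov's inequality for polynomials gives $|\psi'|\le2t^2B/(K-1)$ on $[1,K]$. Hence
$$B\le\frac{rf(m)}m+\frac{2mt^2}{K-1}B.$$
This proves part 3 when its first factor is positive. Otherwise it is trivial.

Part 2 gives $r\le1+\min\{\lambda,K/t^2\}$. If $m=\lfloor(K-1)/(4t^2)\rfloor\ge1$, part 3 gives $r\ge\frac14\min\{m,1+\lambda\}$. If not, $K/t^2=O(1)$ and $r\ge1$ suffices.

Finally, let $\lambda=1$. The bound $2-18t/\sqrt K$ is trivial unless $t\le\sqrt K/8$. In that range, $m=\lceil\sqrt K/t\rceil$ gives $r\ge2(1-8t/\sqrt K)(1-t/\sqrt K)\ge2-18t/\sqrt K$. ∎

## Appendix B: Proof of Theorem 1

*Upper bound.* Without replication, each user sends each nonlocal expert to a fixed node. Thus $c_u(S;X)$ is a sum of terms $a\mathbb 1[j>0]+bj$, where $j=|S\cap Y|$ for a fixed set $Y$.

Each term is a nonnegative combination of $f(j)$ and $j$, because $a\le\lambda b$. Replace $f$ by an optimal polynomial in (3). The result has degree at most $t$, since
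$$\binom{|S\cap Y|}d=\sum_{T\subseteq Y,\ |T|=d}\mathbb 1[T\subseteq S].$$
Proposition 1 applies, with its minimization restricted to replica-free placements.

*Lower bound.* Take one server, and let the cloud charge $f(j)$ for $j$ experts. There are $L$ layers, each with $K$ *hot* and $K$ *cold* experts. The server has capacity $2KL-K$.

Take $\mu,\nu,r$ from Lemma 1. Choose $\eta>0$ so that $\eta\|\mu\|_1$, $\eta\|\nu\|_1$, and $\eta r$ are at most $1/2$. In a layer of type $w\in\{\mu,\nu\}$, the number $J$ of cold experts requested equals $j\in[K]$ with probability $\eta w_j$, and is 0 otherwise. Given $J$, the request consists of $J$ uniformly chosen cold experts and $K-J$ uniformly chosen hot experts.

For $|T|\le t$, the probability $\Pr[T\subseteq S\mid J]$ is a polynomial in $J$ of degree at most $t$. The two types therefore have the same order-$t$ statistics.

Give a uniformly random layer type $\mu$, and all others type $\nu$. Omitting the cold experts of the exceptional layer has latency $\eta$.

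Now fix a placement. If it omits a hot expert, its latency is at least $f(1)/2\ge\eta r$. Otherwise it omits $k_\ell$ cold experts of layer $\ell$, where $\sum_\ell k_\ell\ge K$.

Of $j$ requested cold experts, an expected number $jk_\ell/K$ is missing. Since $f(j')\ge j'f(j)/j$ for $0\le j'\le j$, a layer of type $\nu$ costs at least $\eta rk_\ell/K$. Each layer has this type with probability $1-1/L$, so the average latency is at least $(1-1/L)\eta r$. Let $L\to\infty$. ∎

## Appendix C: Proof of Theorem 2

*Upper bound.* Consider a layer with requests of size $K'\le K$. Write $K'=t_1+\dots+t_p$, where $p=\lceil K'/t\rceil$ and $1\le t_h\le t$. Define
$$g(S;X)=\sum_{h=1}^p\binom{K'}{t_h}^{-1}\sum_{T\subseteq S,\ |T|=t_h}c(T;X).$$
This function has degree at most $t$. It is the expected total cost of the blocks of a uniformly random partition of $S$ with these sizes. Subadditivity gives $g\ge c$, and monotonicity gives $g\le pc$.

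Alternatively, take $g=\sum_{i\in S}c(\{i\};X)$. Comparing with an optimal dispatch and using $j(a+b)\le(1+\lambda)(a+bj)$ gives $c\le g\le(1+\lambda)c$. Proposition 1 applies in both cases.

*Lower bound.* Assume $t<K$, and let $q>K$ be prime. Use one layer with expert set $[K]\times\mathbb F_q$. Server 1 has capacity 0, and there are $q^t$ remote servers of capacity $K$.

For a hidden vector $z\in\mathbb F_q^K$, the request is
$$S=\{(i,P(i)+z_i):i\in[K]\},$$
where $P$ is a uniformly random polynomial of degree less than $t$. Any $t$ values of $P$ are independent and uniform, so the order-$t$ statistics do not depend on $z$. Storing each of the $q^t$ possible requests on its own server has latency $K+\lambda$.

Fix a placement and let $z$ be uniform. The second coordinates of $S$ are now independent and uniform. The probability that some server holds $t+1$ requested experts is at most
$$q^t\binom K{t+1}q^{-t-1}\le2^K/q.$$
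Outside this event, (2) gives latency at least $K+\lambda\lceil K/t\rceil$. Letting $q\to\infty$ proves the bound for finite $\lambda$. Letting $\lambda\to\infty$ then gives $R(K,t,\infty)\ge\lceil K/t\rceil$. ∎

## Appendix D: Layers with Hidden Groups

This construction is shared by Theorems 3 and 4. Call the elements of $[K]$ *positions*. Let $\mathcal G$ be an indexed family of sets of positions, called *groups*. Each group has a color in $[D]$, and groups of the same color are disjoint.

Fix $s\ge1$ and a prime $q>K$, and put $A=q^D$. A layer has the $KA$ experts $(i,y)$ with $i\in[K]$ and $y\in\mathbb F_q^D$.

For each token, first draw a *pattern*, which declares each group on or off. Then generate labels $y_1,\dots,y_K\in\mathbb F_q^D$ using independent randomness as follows.

- For each on-group $G$ of color $j$, draw a uniform polynomial $P_G$ of degree less than $s$, and set $y_{i,j}=P_G(i)$ for $i\in G$.
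- Draw every remaining coordinate uniformly from $\mathbb F_q$.

The request is $\{(i,y_i):i\in[K]\}$.

For a group $G$ of color $j$ and a polynomial $P$ of degree less than $s$, define the *standard cache*
$$\{(i,y):i\in G,\ y_j=P(i)\}.$$
There are $|\mathcal G|q^s$ standard caches, counted with multiplicity, and this one has size $|G|A/q$.

**Lemma 2.**

1. Given any pattern, each label is uniform. If server 1 stores a fraction $z$ of the layer, then $\mathbb EZ=Kz$.
2. For $I\subseteq[K]$, the conditional law of $(y_i)_{i\in I}$ depends only on the states of the groups with $|G\cap I|>s$.
3. Suppose server 1 stores none of the layer, and each standard cache is contained in a remote server. If $[K]$ can be partitioned into at most $k$ on-groups, the request costs at most $K+\lambda k$.

*Proof.* Any $s$ values of $P_G$ at distinct positions are independent and uniform, exactly as if $G$ were off. Different groups use different coordinates and independent randomness. This proves parts 1 and 2. For part 3, send the experts of each group $G$ in the partition to the server holding the standard cache of $(G,P_G)$. ∎

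A set of at most $t$ experts involves at most $t$ positions. Two pattern distributions therefore give the same order-$t$ statistics if they induce the same law of $(y_i)_{i\in I}$ whenever $|I|\le t$.

## Appendix E: Proof of Theorem 3

Put
$$L=\lceil2/\varepsilon\rceil,\qquad\eta=\varepsilon^2/12,\qquad m=\lceil2/\eta\rceil,\qquad D=4mK^2+1.$$
Then $2\eta L\le\varepsilon/2$ and $D\le101K^2/\varepsilon^2$.

*1) Groups.* Choose $D$ independent uniform functions $h_j:[K]\to[k]$. The groups of color $j$ are the nonempty fibers of $h_j$. Say that $I\subseteq[K]$ *exposes* color $j$ if one of these fibers contains more than $s$ elements of $I$.

For $|I|\le t$, condition (4) bounds the probability of this event by
$$\pi=\binom t{s+1}k^{-s}\le\frac{\varepsilon^2}{600K}.$$
The probability that $I$ exposes at least $K$ colors is at most
$$\binom DK\pi^K\le\left(\frac{eD\pi}K\right)^K\le\left(\frac{101e}{600}\right)^K<2^{-K}.$$
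There are at most $2^K$ sets $I$. We can thus fix the functions so that every $I$ with $|I|\le t$ exposes fewer than $K$ colors.

*2) Two types of layer.* Apply Lemma 1 with parameters $(D,K,\infty)$ in place of $(K,t,\lambda)$. Part 3 gives $r=r_\infty(D,K)\ge m/2\ge1/\eta$. Part 1 gives vectors $\mu,\nu$ on $[D]$ of total masses $1$ and $r$.

Let $W^+$ equal $j\in[D]$ with probability $\nu_j/r$. Let $W^-$ equal $j\in[D]$ with probability $\mu_j/r$, and 0 otherwise. These variables have the same first $K$ moments. Moreover, $W^+\ge1$ always, whereas $\Pr[W^-=0]\ge1-\eta$.

In a layer of type $\pm$, choose a uniform set of $W^\pm$ colors and turn on exactly the groups of those colors. The probability that $d\le K$ given colors are all on is $\mathbb E\binom{W^\pm}d/\binom Dd$, which is the same for both types. By inclusion–exclusion, the states of any $K$ colors have the same joint law. Step 1 and Lemma 2 show that the types have identical order-$t$ statistics.

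*3) The instance.* There are $L$ layers. A uniformly random layer $\ell^*$ has type $+$, and the others have type $-$. Server 1 has capacity $(L-1)KA$. There are $|\mathcal G|q^s\le Dkq^s$ remote servers, each of capacity $KA/q$.

Choose a prime $q$ between $DkK^{s+1}/\eta$ and twice that number. The number of servers is $(K/\varepsilon)^{O(s^2)}$.

Knowing $\ell^*$, store the other layers on server 1 and the standard caches of layer $\ell^*$ remotely. In that layer at least one color is always on, and its groups partition $[K]$. By Lemma 2, the optimum is at most $K+\lambda k$.

*4) The loss.* Fix the content of server 1, and let $z_\ell$ be the fraction of layer $\ell$ stored there. Then $\sum_\ell(1-z_\ell)\ge1$. Let the remote servers be filled arbitrarily, possibly depending on $\ell^*$.

Consider a layer of type $-$, and condition on all groups being off. The labels are then independent. If a remote server stores a fraction $\theta_i$ of the experts at position $i$, its capacity gives $\sum_i\theta_i\le K/q$. It holds more than $s$ requested experts with probability at most
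$$\sum_{|J|=s+1}\prod_{i\in J}\theta_i\le(K/q)^{s+1}.$$
Summed over the remote servers, this is at most $DkK^{s+1}/q\le\eta$.

Thus, with unconditional probability at least $1-2\eta$, every part has size at most $s$. On that event, (2) gives latency at least $(K-Z)(1+\lambda/s)$. The expected latency of the layer is therefore at least
$$K(1+\lambda/s)(1-z_\ell-2\eta).$$
Each layer has type $-$ with probability $1-1/L$. The average total latency is at least
$$(1-1/L)(1-2\eta L)\,K(1+\lambda/s)\ge(1-\varepsilon)(K+\lambda K/s).\qquad∎$$

## Appendix F: Proof of Corollary 1

In parts 1 and 2, take $\varepsilon=1/2$. Condition (4) becomes $\binom t{s+1}k^{-s}\le1/(2400K)$. We also use the trivial bound $R\ge1$.

For part 1, put $s_0=\lceil\log_2(2400K^2)\rceil$. If $t\le s_0$, take $s=t$ and $k=1$. The binomial coefficient vanishes, and Theorem 3 gives $R\ge\frac14\min\{\lambda/s_0,K/t\}$.

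If $t>s_0$, take $s=s_0$ and $k=\lceil6t/s\rceil\le7t/s\le K$. Then
$$\binom t{s+1}k^{-s}\le k\left(\frac{et}{(s+1)k}\right)^{s+1}\le K2^{-s}\le\frac1{2400K}.$$
Theorem 3 gives $R\ge\frac14\min\{\lambda/s_0,K/(7t)\}$.

For part 2, take $s=\lceil14/\delta\rceil$ and $k=\lceil tK^\delta\rceil\le K$. Then
$$\binom t{s+1}k^{-s}\le tK^{-14}\le\frac1{2400K},$$
so $R\ge\frac1{4s}\min\{\lambda,K^{1-\delta}/(2t)\}$.

For part 3, fix $\varepsilon$ and take $k=\lfloor\varepsilon K\rfloor$. Since $t^{s+1}=o(K^{s-1})$, condition (4) holds for large $K$. Hence $R\ge(1-\varepsilon)(1+1/s)/(1+\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

## Appendix G: Proof of Theorem 4

We use two published results.

- **Gallager [15, Ch. 2].** There is $\delta_0>0$ such that, for every sufficiently large multiple $M$ of 3, some $H\in\mathbb F_2^{M\times2M}$ has three ones per column, six ones per row, and every set of at most $\delta_0M$ columns linearly independent.
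- **Finner [16].** Suppose events $E_1,\dots,E_n$ are determined by subsets of a family of independent random variables, and each variable is used by at most $d$ events. Then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/d}$.

Since $R$ is nondecreasing in $K$, we may round $K$ down and assume $K=18M$ with $3\mid M$. Let $t\le\delta_0M$.

*1) Groups.* View the rows of $H$ as variables $x$ and the columns as equations $e$. Write $x\in e$ if $H_{xe}=1$. Each equation owns nine positions: the six positions $(x,e,\beta)$ with $x\in e$ and $\beta\in\{0,1\}$, and three *private* positions. This gives $18M=K$ positions.

Define the groups
$$V_{x,\beta}=\{(x,e,1-\beta):e\ni x\},$$
$$U_{e,\alpha}=\{(x,e,\alpha_x):x\in e\}\cup\{\text{private positions of }e\},\qquad\alpha\in\{0,1\}^e.$$
There are $K$ groups, all of size six. Give the groups $V_{x,\beta}$ one color, and use eight more colors for the values of $\alpha$. Apply Appendix D with $D=9$, $s=1$, and a prime $q\in[K^{54},2K^{54}]$.

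A vector $w\in\mathbb F_2^{2M}$ defines a pattern. Every $V_{x,\beta}$ is on, and $U_{e,\alpha}$ is on exactly when $\sum_{x\in e}\alpha_x=w_e$ in $\mathbb F_2$.

*2) Two types of layer.* In a *solvable* layer, each token draws $w=H^{\mathsf T}v$ for a uniform $v\in\mathbb F_2^M$. In a *random* layer, it draws $w$ uniformly.

The labels at $t$ positions depend on $w$ only through the equations that own those positions. By the choice of $H$, these at most $t$ bits are independent and uniform in both types. The order-$t$ statistics therefore agree.

*3) The instance.* Take $L=216$ layers. A uniformly chosen layer $\ell^*$ is random, and the others are solvable. Server 1 has capacity $KA$, which is one layer. There are $Kq$ remote servers of capacity $6LA/q$. The numbers of servers and experts are polynomial in $K$.

Knowing $\ell^*$, store that layer on server 1. Give each remote server one standard cache from every other layer. When $w=H^{\mathsf T}v$, the on-groups $V_{x,v_x}$ and $U_{e,v|_e}$ partition the positions into $3M=K/6$ groups. By Lemma 2,
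$$\min_XC(X)\le(L-1)\,\frac{7K}6.\tag{5}$$

*4) Remote servers can exploit only on-groups.* Fix any placement, layer, and pattern. Call a set of positions *legal* if it has at most one element or is contained in an on-group. Subsets of legal sets are legal. An inclusion-minimal illegal set $J$ has $2\le|J|\le7$.

The labels are functions of independent variables, one for each on-group and one for each remaining coordinate. No on-group contains $J$, so each variable affects at most $|J|-1$ labels in $J$.

A given remote server holds the requested expert at a given position with probability at most $6L/q$. By Finner's inequality, it holds the requested experts at all positions of $J$ with probability at most
$$(6L/q)^{|J|/(|J|-1)}\le(6L/q)^{7/6}.$$
There are at most $K^7$ choices of $J$ and $Kq$ remote servers. Hence all parts of the dispatch are legal except with probability
$$K^8(6L)^{7/6}q^{-1/6}=O(1/K).$$

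*5) Legal dispatches.* Let $\Delta(w)$ be the least number of equations violated by any assignment, that is, the Hamming distance from $w$ to the image of $H^{\mathsf T}$. Consider a dispatch with legal parts. Let $Y$ be the number of positions in parts of size at most five. All other parts are on-groups.

We claim that $\Delta(w)\le Y+Z$. Set $v_x=\beta$ if $V_{x,\beta}$ is a part and $V_{x,1-\beta}$ is not. Set the remaining variables arbitrarily.

Suppose all nine positions of $e$ lie in parts of size six. Its private positions lie in an on-group $U_{e,\alpha}$, and no other $U_{e,\alpha'}$ can be a part. For each $x\in e$, the position $(x,e,1-\alpha_x)$ must then lie in the part $V_{x,\alpha_x}$. The group $V_{x,1-\alpha_x}$ meets $U_{e,\alpha}$, so it is not a part. Thus $v|_e=\alpha$, and $v$ satisfies $e$. At most $Y+Z$ equations fail the supposition, which proves the claim.

The number of parts is at least $(K-Z-Y)/6+Y/5$. By (2), the latency is at least
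$$\frac76(K-Z)+\frac1{30}\max\{\Delta(w)-Z,0\}.\tag{6}$$

*6) The loss.* Let $h_2$ be the binary entropy function. For uniform $w$, counting Hamming balls gives
$$\Pr[\Delta(w)\le M/5]\le2^M\,2^{2Mh_2(0.1)}\,2^{-2M}\le2^{-0.06M}.$$
Hence $\mathbb E\Delta(w)\ge M/6=K/108$ for large $M$.

Fix the content of server 1, with layer fractions $z_\ell$. Then $\sum_\ell z_\ell\le1$ and $\mathbb Ez_{\ell^*}\le1/L$. The remote servers may again depend on $\ell^*$.

Expression (6) is at most $2K$, so the exceptional event in Step 4 loses only $O(1)$ per layer. Sum its first term over all layers, and use its second term in layer $\ell^*$. The average latency is at least
$$(L-1)\frac{7K}6+\frac1{30}\left(\frac K{108}-\frac K{216}\right)-O(1)=(L-1)\frac{7K}6+\frac K{6480}-O(1).$$
Dividing by (5) gives a ratio above $1+5\cdot10^{-7}$ for large $K$. Taking $\delta=\delta_0/19$ absorbs the rounding of $K$. ∎
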